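# ESTIMATORS OF THE CONCENTRATION FUNCTIONS IN A MIXTURE OF UNKNOWN SERIALLY DEPENDENT COMPONENTS

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** If the concentrations and the components of a mixture are both unknown, independent observations determine in general only the shape of the concentration functions. We show that serial dependence within the components can determine the functions themselves. The components are independent stationary sequences that either wait or keep running while they are not observed.

For exponentially mixing components with linearly independent marginals, and positive, algebraically nondegenerate concentrations of Hölder order $\beta\in(1/4,1]$, the minimax rate is $N^{-\beta/(2\beta+1)}+\min\{1,1/(\rho\sqrt N)\}$. The small parameter $\rho$ measures dependence by cumulants of order at least three. The second term alone is the minimax rate for the marginals.

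For waiting ergodic components with distinct laws, and positive continuous concentrations that are linearly independent on every interval, the model is identifiable if and only if no component is i.i.d. This holds even if all the marginals coincide. Running components have a further obstruction, analogous to Gaussian sources in independent component analysis.

2020 *Mathematics Subject Classification.* Primary 62G05; Secondary 62G20, 62M10.

*Key words and phrases.* Mixtures with varying concentrations, identifiability, cumulants, minimax rate.

## 1. INTRODUCTION

Data collected over a period of time often come from several populations whose shares change during that period. Such data are described by a mixture with varying concentrations,

$$\mathbf P\{\xi_j<x\}=w^1(t_j)H_1(x)+\dots+w^M(t_j)H_M(x),\qquad t_j=j/N,\tag{1}$$

where $H_m$ is the distribution function of component $m$ and $w^m$ is its concentration.

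Suppose that neither the $w^m$ nor the $H_m$ are known. A linear transformation of the concentrations can then be compensated by the inverse transformation of the components. For this reason Maiboroda [14] and Pohyl'ko [15], who consider two components and independent observations, estimate only the *shape* of the concentration function, leaving its shift and scale undetermined. The almost sure rate obtained in [15] is $N^{-\beta/(4\beta+2)}$ up to a logarithm, where $\beta$ is the Hölder order. The set of all solutions of (1) is described in [8]. Uniqueness is usually forced by restrictions on the $H_m$, such as independent coordinates [7], tail conditions [9], irreducibility [11], or anchor cells [5].

We recover the concentrations themselves without such restrictions. We keep (1) and choose the component independently for each observation, but we let each component be a stationary sequence with an unknown law. Section 2 gives the minimax rate as a function of the sample size and the strength $\rho$ of the dependence. The model of [15] has $\rho=0$. Under the conditions of that section and for $\beta>1/4$, uniformly consistent estimation is possible exactly when $\rho\sqrt N\to\infty$. Section 3 treats identifiability and consistency without mixing conditions. Section 4 contains two examples.

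The closest earlier work concerns mixtures of processes with a time-homogeneous selection rule. Waiting components are studied for finite Markov chains in [2], and for finite-memory sources on disjoint finite alphabets in [17], where memoryless components are recognized as a cause of ambiguity. Parametric and semiparametric models with running components appear in [19, 12]. Our components are nonparametric, need not be Markov, and may have a common support.

In hidden Markov models it is the dependence of the *labels* that gives identifiability [6]. Their behavior near the independent case is studied in [1].

Our use of cumulants is borrowed from independent component analysis [4]. For waiting components the appropriate cumulant is the logarithm in the shuffle algebra (see [16]). The $L_2$ distance between distribution functions and the histogram in time are taken from [14, 15].

## 2. THE MODEL AND CONSTRUCTION OF THE ESTIMATORS

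Put $[k]=\{1,\dots,k\}$. Let $\eta^m=(\eta^m_i)_{i\ge1}$, $m\in[M]$, $M\ge2$, be mutually independent stationary sequences in $\mathbb R^d$ with laws $P^m$ and marginals $H_m$. Let $w=(w^1,\dots,w^M)$ be a continuous map from $[0,1]$ to the probability simplex, and write $w_j=w(t_j)$. The unobserved labels $\kappa_1,\dots,\kappa_N$ are independent of each other and of the components, and $\mathbf P\{\kappa_j=m\}=w^m(t_j)$. The sample follows one of two schemes, and we know which:

- **(R)** *running components:* $\xi_j=\eta_j^{\kappa_j}$;
- **(W)** *waiting components:* $\xi_j=\eta^{\kappa_j}_{\nu_j}$, where $\nu_j=\#\{i\le j:\kappa_i=\kappa_j\}$.

Both schemes satisfy (1). For two i.i.d. components both reduce to the model of [15].

For a finite set $I\subset\mathbb N$ and $i\in I$, put $n_I(i)=i$ in scheme (R) and $n_I(i)=\#\{i'\in I:i'\le i\}$ in scheme (W). Given a stationary sequence $\eta$ with law $P$ and bounded measurable functions $f=(f_i)$, let

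$$P_I(f)=\mathbf E\prod_{i\in I}f_i(\eta_{n_I(i)}),\qquad P_\emptyset=1 .$$

The *cumulants* $\Lambda_I=\Lambda_I(f)$ are defined by either of the equivalent formulas

$$P_I=\sum_\Pi\prod_{B\in\Pi}\Lambda_B,\qquad \Lambda_I=\sum_\Pi(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{B\in\Pi}P_B,\tag{2}$$

where $\Pi$ runs over the partitions of $I$. In scheme (R) these are the usual joint cumulants at distinct times. In scheme (W) the gaps within each block are closed before the expectation is taken. For an i.i.d. sequence, $\Lambda_I=0$ whenever $|I|\ge2$.

Conditioning on the labels and using stationarity, we get in both schemes

$$\mathbf E\prod_{i\in I}f_i(\xi_{j+n_I(i)})=\sum_{\chi:I\to[M]}\ \prod_{i\in I}w^{\chi(i)}(t_{j+n_I(i)})\prod_{m=1}^MP^m_{\chi^{-1}(m)}(f).\tag{3}$$

If $w$ equals a constant vector $p$, the observations form a stationary sequence, whose law we denote by $P^{(p)}$. Expand each $P^m_{\chi^{-1}(m)}$ in (3) by (2). Coloring $I$ and partitioning each color class is the same as partitioning $I$ and coloring the blocks. Hence $P^{(p)}_I=\sum_\Pi\prod_{B\in\Pi}\sum_mp_m^{|B|}\Lambda^m_B$, that is,

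$$\Lambda_I^{(p)}=\sum_{m=1}^Mp_m^{|I|}\Lambda_I^m .\tag{4}$$

Equation (1) is the case $|I|=1$. The other cases are nonlinear in $p$, and this is what fixes the shift and the scale.

Fix a probability measure $\pi$ with support $\mathbb R^d$ and let $\mathbb H_k=L_2(\pi^{\otimes k})$, with norm $\|\cdot\|$. Taking $f_i=\mathbb 1\{\cdot<x_i\}$, we regard $P_I$ and $\Lambda_I$ as elements of $\mathbb H_k$, where $k=|I|$. By (2), $\|\Lambda_I\|\le k^k$. The distribution function of a nonzero signed measure is nonzero in $\mathbb H_k$, because it is left continuous. The norm in $L_2[0,1]$ is denoted by $\|\cdot\|_2$.

Fix $K\ge3$, $\beta\in(0,1]$, $L>0$, and $\gamma\in(0,1)$. Let $\Sigma(\beta,L)$ be the class of functions with $|u(t)-u(s)|\le L|t-s|^\beta$. For $\rho\ge0$, let $\Theta(\rho)$ be the class of models that satisfy the following conditions for all $m$.

- **(A1)** $w^m\in\Sigma(\beta,L)$ and $w^m\ge\gamma$.
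- **(A2)** $\int_0^1q(w(t))^2dt\ge\gamma|q|^2$ for every homogeneous polynomial $q$ of degree at most $K$, where $|q|$ is the Euclidean norm of its coefficients.
- **(A3)** $\|\sum_iz_iH_i\|\ge\gamma|z|$ for all $z\in\mathbb R^M$.
- **(A4)** The strong mixing coefficients of $\eta^m$ satisfy $\alpha_m(n)\le\gamma^{-1}e^{-\gamma n}$.
- **(A5)** $\|\Lambda^m_I\|\ge\rho$ for some $I\subset[K]$ with $|I|\ge3$. The set $I$ may depend on $m$.

For $M=2$, conditions (A2) and (A3) hold with some $\gamma$ exactly when $w^1$ is not constant and $H_1\ne H_2$. For $M\ge3$, condition (A2) excludes curves $w$ that lie on an algebraic cone of degree at most $K$.

We turn to the estimators. Put $F(t)=\sum_mw^m(t)H_m$. Below, $I$ is a nonempty subset of $[K]$ and $k=|I|$. Let

$$S_n=\frac1N\sum_{j=1}^NF(t_j)^{\otimes n},\qquad T_I=\frac1N\sum_{j=1}^NF(t_j)^{\otimes k}\otimes\Lambda_I^{(w_j)} .$$

For $a\in\mathbb H_1$, let $S_{2k}[a]\in\mathbb H_k$ be the integral of $S_{2k}$ against $a^{\otimes k}$ in the last $k$ variables. Consider the function

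$$Q(a,b)=\Big\|S_1-\sum_mS_2[a_m]\Big\|+\sum_I\Big\|T_I-\sum_mS_{2k}[a_m]\otimes b_{mI}\Big\|$$

on the set $\mathcal D$ of all families $a_m\in\mathbb H_1$, $b_{mI}\in\mathbb H_k$ with $\|a_m\|\le1/\gamma$ and $\|b_{mI}\|\le k^k$.

Let $(a^0_m)$ be the basis dual to $(H_m)$ in their linear span. Then $\langle a^0_m,F(t)\rangle=w^m(t)$, and $\|a^0_m\|\le1/\gamma$ by (A3). By (4), $Q$ vanishes at the point $a_m=a_m^0$, $b_{mI}=\Lambda^m_I$ of $\mathcal D$.

By (2), every $S_n$ and $T_I$ that occurs in $Q$ is, up to the order of the variables, a fixed linear combination of functions

$$J=\frac1N\sum_{j=1}^NP^{(w_j)}_{B_1}\otimes\dots\otimes P^{(w_j)}_{B_s},\qquad B_h\subset[K],\quad s\le2K .$$

We estimate the factors from groups of observations that are close on the time scale of $w$ but almost independent. Put $g=\lceil\ln^2N\rceil$, $R=2K(g+K)$, $o(h,i)=(h-1)(g+K)+n_{B_h}(i)$, and

$$\hat J(x)=\frac1N\sum_{1\le j\le N-R}Y_j,\qquad Y_j=\prod_{h=1}^s\prod_{i\in B_h}\mathbb 1\{\xi_{j+o(h,i)}<x_{hi}\}.$$

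Replacing each $J$ by $\hat J$ turns $Q$ into a function $\hat Q$. Let $(\hat a,\hat b)$ be the first point of a fixed dense sequence in $\mathcal D$ at which $\hat Q\le\inf_{\mathcal D}\hat Q+1/N$.

Finally, divide $(0,1]$ into $l=\lceil N^{1/(2\beta+1)}\rceil$ equal cells. Let $\hat F(t)\in\mathbb H_1$ be the empirical distribution function of those $\xi_j$ for which $t_j$ lies in the cell of $t$. Our estimators are

$$\hat w^m(t)=\langle\hat a_m,\hat F(t)\rangle,\qquad\hat H_m=\hat b_{m\{1\}} .$$

They do not use $\rho$. Put $\varepsilon_N=N^{-1/2}+(N^{-1}\ln^2N)^{2\beta}$, which is of order $N^{-1/2}$ if $\beta>1/4$.

**Theorem 2.1.** *In either scheme there is a constant $C=C(M,K,\beta,L,\gamma)$ with the following property. For all $N\ge2$, all $\rho\ge0$, and every model in $\Theta(\rho)$, after a random renumbering of the estimators,*

1. $\mathbf E\max_m\|\hat w^m-w^m\|_2\le C\big(N^{-\beta/(2\beta+1)}+\min\{1,\varepsilon_N/\rho\}\big)$;
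2. $\mathbf E\max_{m,I}\|\hat b_{mI}-\Lambda_I^m\|\le C\min\{1,\varepsilon_N/\rho\}$.

The second assertion covers the marginals $H_m$ and, through (2), the $K$-dimensional distribution functions of the components.

**Theorem 2.2.** *Given $M,K,\beta,L,\pi$, there are positive $\gamma_0,\rho_0,c,N_0$ with the following property. In either scheme, if $\gamma\le\gamma_0$, $0\le\rho\le\rho_0$, and $N\ge N_0$, then all estimators $\tilde w,\tilde H$ satisfy*

$$\sup_{\Theta(\rho)}\mathbf E\min_\sigma\max_m\|\tilde w^{\sigma(m)}-w^m\|_2\ge c\Big(N^{-\beta/(2\beta+1)}+\min\Big\{1,\frac1{\rho\sqrt N}\Big\}\Big),$$

$$\sup_{\Theta(\rho)}\mathbf E\min_\sigma\max_m\|\tilde H_{\sigma(m)}-H_m\|\ge c\min\Big\{1,\frac1{\rho\sqrt N}\Big\},$$

*where $\sigma$ runs over the permutations of $[M]$.*

Thus the upper and lower bounds match, uniformly in $\rho\le\rho_0$, if $\beta>1/4$. For a fixed $\rho\in(0,\rho_0]$, the bounds for the concentrations match for every $\beta\in(0,1]$.

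The proofs use four lemmas, in which (A1)–(A4) are assumed. The positive constants $C,c$, and those in $O(\cdot)$, do not depend on $N$, $\rho$, or the model in the class.

**Lemma 2.1.** *If $E_1\in\sigma(\xi_i,i\le j)$ and $E_2\in\sigma(\xi_i,i\ge j+n)$, $n\ge1$, then $|\mathbf P(E_1E_2)-\mathbf P(E_1)\mathbf P(E_2)|\le Ce^{-cn}$. Only (A4) and the bounds $w^m\ge\gamma$ for the components that are not i.i.d. are needed.*

*Proof.* Let $g_m=n-1$ in scheme (R). In scheme (W), let $g_m$ be the number of labels $m$ strictly between $j$ and $j+n$. Given the labels, the two events depend on parts of $\eta^m$ that are separated by $g_m$ terms.

For independent pairs of $\sigma$-fields one has $\alpha(\bigvee_m\mathcal A_m,\bigvee_m\mathcal B_m)\le\sum_m\alpha(\mathcal A_m,\mathcal B_m)$ [3, Theorem 5.1]. So the conditional covariance of the two indicators is at most $\sum_m\alpha_m(g_m+1)$ in absolute value, and i.i.d. components contribute zero.

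By stationarity, $\mathbf P(E_1\mid\kappa)$ depends only on the labels up to $j$, and $\mathbf P(E_2\mid\kappa)$ only on the labels from $j+n$ on. These two variables are therefore independent. It remains to note that $\mathbf Ee^{-\gamma g_m}\le(1-\gamma(1-e^{-\gamma}))^{n-1}$. $\square$

The next lemma is a dyadic estimate of the kind used for the Young integral [20].

**Lemma 2.2.** *Let $u,v$ be bounded Hölder functions of order $\beta'<1/2$ on $[0,\infty)$, and let*

$$D(n)=\frac1N\sum_{j=1}^Nu(t_j)\big(v(t_{j+n})-v(t_j)\big).$$

*Then $|D(n)|\le C(n/N)^{2\beta'}$ for $1\le n\le N$, where $C$ depends only on $\beta'$ and the Hölder norms.*

*Proof.* With $\Delta_j=v(t_{j+n})-v(t_j)$ we have

$$N\big(D(2n)-2D(n)\big)=\sum_{j=1}^N\big(u(t_j)-u(t_{j+n})\big)\Delta_{j+n}+\sum_{j=N+1}^{N+n}u(t_j)\Delta_j-\sum_{j=1}^nu(t_j)\Delta_j .$$

Hence $|D(n)|\le\frac12|D(2n)|+C(n/N)^{2\beta'}$ for $n\le N$. Iterate until the argument exceeds $N$. Since $D$ is bounded, this gives $|D(n)|\le Cn/N+C(n/N)^{2\beta'}\sum_{i\ge0}2^{-i(1-2\beta')}$. $\square$

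**Lemma 2.3.** *We have $\mathbf E\|\hat J-J\|^2\le C\varepsilon_N^2$ and $\mathbf E\|\hat F(t)-F(t)\|^2\le CN^{-2\beta/(2\beta+1)}$.*

*Proof.* We prove both bounds for each fixed $x$. We may assume that $R<N$.

*Variance of $\hat J$.* Suppose the sets of moments used by $Y_j$ and $Y_{j'}$ are at distance $n\ge1$. Order their union and cut it into maximal runs that belong to the same set. The number of runs is bounded, and neighboring runs are at distance at least $n$. By Lemma 2.1, each of $\mathbf EY_jY_{j'}$, $\mathbf EY_j$, $\mathbf EY_{j'}$ is within $Ce^{-cn}$ of the product of the probabilities of its runs. Therefore

$$|\operatorname{Cov}(Y_j,Y_{j'})|\le C\sum_{o,o'}e^{-c|j+o-j'-o'|},$$

where $o,o'$ run over the offsets $o(h,i)$. This bound is trivially true for $n=0$. The number of offsets is bounded, so $\operatorname{Var}\hat J(x)\le C/N$.

*Bias of $\hat J$.* The $s$ groups in $Y_j$ are more than $g$ apart. By Lemma 2.1 and (3),

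$$\mathbf EY_j=\Psi\big((w_{j+o})_o\big)+O(1/N),$$

where $\Psi$ is a multilinear form with coefficients in $[0,1]$ that does not depend on $j$. Moreover, $J(x)=N^{-1}\sum_j\Psi(w_j,\dots,w_j)$.

Put $\beta'=\min\{\beta,1/3\}$ and extend $w$ by a constant to $t>1$. Expanding at $w_j$, we obtain

$$\Psi\big((w_{j+o})_o\big)=\Psi(w_j,\dots,w_j)+\sum_{o,m}\psi_{om}(w_j)\big(w^m(t_{j+o})-w^m(t_j)\big)+O\big((R/N)^{2\beta'}\big),$$

where the $\psi_{om}$ are polynomials with bounded coefficients. By Lemma 2.2, the average over $j$ of the linear terms is also $O((R/N)^{2\beta'})$. The $R$ omitted values of $j$ contribute $O(R/N)$. So the bias is $O((R/N)^{2\beta'})=O(\varepsilon_N)$.

*The histogram.* Each cell contains at least $N/(2l)$ of the points $t_j$. The variance of $\hat F(t)$ is thus $O(l/N)$ by Lemma 2.1, and its bias is $O(l^{-\beta})$. $\square$

**Lemma 2.4.** *Let the model belong to $\Theta(\rho)$ and let $N$ be large enough. Suppose that $(a,b)\in\mathcal D$ and $Q(a,b)\le\varepsilon$, where $\varepsilon>0$. Put $A_{im}=\langle a_i,H_m\rangle$. Then, after a renumbering of $(a,b)$,*

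$$|A-\mathrm{Id}|+\max_{m,I}\|b_{mI}-\Lambda^m_I\|\le C\min\{1,\varepsilon/\rho\}.$$

*Proof.* The left side is bounded, so we may assume that $\rho>0$ and that $\varepsilon/\rho$ is below a small constant. Since $\rho\le K^K$, we have $\varepsilon=O(\varepsilon/\rho)$.

Note that $\langle a_i,F(t)\rangle=(Aw(t))_i$. Consider the $\mathbb H_k$-valued homogeneous polynomial

$$q_I(p)=\sum_mp_m^k\Lambda^m_I-\sum_i(Ap)_i^k\,b_{iI}.\tag{5}$$

The term of $Q$ with index $I$ is the norm of $N^{-1}\sum_jF(t_j)^{\otimes k}\otimes q_I(w_j)$. Integrate its first $k$ variables against $a^0_{m_1}\otimes\dots\otimes a^0_{m_k}$. We get

$$\frac1N\sum_jw^{m_1}(t_j)\cdots w^{m_k}(t_j)\,q_I(w_j)=O(\varepsilon)\qquad\text{for all }m_1,\dots,m_k .$$

By (A1) and (A2), the Gram matrix of the monomials of degree $k$ at the points $w_j$ has a bounded inverse for large $N$. Hence all coefficients of $q_I$ are $O(\varepsilon)$. The same argument for the first term of $Q$ shows that every column sum of $A$ is $1+O(\varepsilon)$.

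For $I=\{1\}$ we obtain $H_m=\sum_iA_{im}b_{i\{1\}}+O(\varepsilon)$. Taking scalar products with the $a^0_n$ gives $\mathrm{Id}=A'A+O(\varepsilon)$ with a bounded matrix $A'$. So $U=A^{-1}$ exists and is bounded.

Differentiate (5) along two different columns $i$ and $i'$ of $U$. This kills every $(Ap)_n^k$ and leaves

$$k(k-1)\sum_mU_{mi}U_{mi'}\,p_m^{k-2}\Lambda^m_I .\tag{6}$$

For $k\ge3$ the monomials $p_m^{k-2}$ are distinct. Thus (A5) yields

$$|U_{mi}U_{mi'}|\le C\varepsilon/\rho\qquad\text{for all }m\text{ and all }i\ne i' .$$

Since $A$ is bounded, every row and every column of $U$ has an entry of modulus at least $c$. The other entries in the row of such an entry are $O(\varepsilon/\rho)$. So there are exactly $M$ large entries, one in each row and column. Renumber $(a,b)$ to put them on the diagonal.

The column sums of $U$, like those of $A$, are $1+O(\varepsilon)$. Hence $U=\mathrm{Id}+O(\varepsilon/\rho)$, and the same holds for $A$. Evaluating (5) at the $m$th unit vector now gives $b_{mI}=\Lambda^m_I+O(\varepsilon/\rho)$. $\square$

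*Proof of Theorem 2.1.* The errors are bounded, so we may take $N$ large. Let $Z=\sup_{\mathcal D}|\hat Q-Q|$. By Lemma 2.3, $\mathbf EZ\le C\varepsilon_N$. Since $\min_{\mathcal D}Q=0$, we have $Q(\hat a,\hat b)\le2Z+1/N$. Lemma 2.4 and the concavity of $z\mapsto\min\{1,z\}$ give the second assertion, and the same bound for $\mathbf E|A-\mathrm{Id}|$. The first assertion follows from Lemma 2.3 and the identity

$$\hat w^m(t)-w^m(t)=\langle\hat a_m,\hat F(t)-F(t)\rangle+\big((A-\mathrm{Id})w(t)\big)_m .\qquad\square$$

*Proof of Theorem 2.2.* **Step 1: a reference model.** Take $\lambda_1,\dots,\lambda_{M-1}$ linearly independent over $\mathbb Q$. Put $w^m(t)=1/M+se^{\lambda_mt}$ for $m<M$, and $w^M=1-\sum_{m<M}w^m$. Choose $s>0$ so small that all $w^m$ belong to $\Sigma(\beta,L/2)$ and are at least $1/(2M)$.

Distinct monomials in the $e^{\lambda_mt}$ are linearly independent. So a homogeneous polynomial that vanishes on this curve vanishes on the hyperplane $\sum p_m=1$, and is zero.

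Let the $H_m$ be uniform distributions on disjoint cubes. For small $\gamma_0$, conditions (A2) and (A3) hold for these $w$ and $H_m$, and for all their uniformly small perturbations.

Choose functions $\phi_m$ with values $\pm1$ and zero $H_m$-mean. For $0\le r\le1/2$, let $\eta^m$ be the two-sided stationary second-order Markov chain whose transition density with respect to $H_m$ is

$$1+r\,\phi_m(y_{i-1})\phi_m(y_i)\phi_m(y_{i+1}).$$

Two successive terms have conditional density at least $1/4$ given the past. By Doeblin's condition, (A4) holds for small $\gamma_0$, uniformly in $r$.

Three successive terms have density $1+r\phi_m^{\otimes3}$ and are pairwise independent. In both schemes, therefore, $\Lambda^m_{\{1,2,3\}}=r\Phi_m^{\otimes3}$, where $\Phi_m\ne0$ is the distribution function of $\phi_m\,dH_m$. Take $r=8\rho/\min_m\|\Phi_m\|^3$, which is at most $1/2$ for small $\rho_0$. This defines a model $\theta_0\in\Theta(\rho)$.

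**Step 2: a nearby model.** For small $\delta>0$ define $\theta_1$ as follows. Replace $w^1$ by $(1+\delta)w^1$ and $w^M$ by $w^M-\delta w^1$. Replace $\eta^1$ by its mixture, in the same scheme, with an independent i.i.d. sequence with marginal $H_M$, using the constant concentrations $(1,\delta)/(1+\delta)$.

By (4), the third cumulant of the first component is multiplied by $(1+\delta)^{-3}\ge1/8$. Lemma 2.1 gives (A4) for this component if $\gamma_0$ is small. Hence $\theta_1\in\Theta(\rho)$. The first marginal changes by $\delta(H_M-H_1)/(1+\delta)$. Both losses in the theorem are pseudometrics, and in both the distance between $\theta_0$ and $\theta_1$ is at least $c\delta$.

**Step 3: the divergence.** In $\theta_1$, give the label $M$ to the observations taken from the added i.i.d. sequence, and call them *foreign*. Then the labels and $\eta^1,\dots,\eta^{M-1}$ have the same joint law in both models. In both, the sample is the same function of these and of a sequence $y$ of length at most $N$ that serves as component $M$.

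Given the labels, the terms $y_i$ are foreign independently, with probabilities $q_i$. Here $q_i=0$ under $\theta_0$. Under $\theta_1$, $q_i$ is a value of $\delta w^1/w^M$, so $q_i\le2M\delta$. A foreign term replaces a term of $\eta^M$ in scheme (R), and is inserted between its terms in scheme (W).

Write $\phi=\phi_M$. The pair $(y_1,y_2)$ has law $H_M\otimes H_M$ in both models. For $i\ge2$, the conditional density of $y_{i+1}$ given $y_1,\dots,y_i$ is

$$1+r(1-q_{i+1})\,\mu_i\,\phi(y_{i+1}).$$

Here $\mu_i$ is the conditional mean of the product of $\phi$ over the two terms of $\eta^M$ that precede the one now due. This product equals $\phi(y_{i-1})\phi(y_i)$ unless $y_{i-1}$ or $y_i$ is foreign.

Given the earlier terms, and whichever of these two are foreign, the density of $(y_{i-1},y_i)$ lies between $1/4$ and $9/4$. By Bayes' formula, the conditional probability that one of them is foreign is at most $9(q_{i-1}+q_i)$. Thus $|\mu_i-\phi(y_{i-1})\phi(y_i)|\le C\delta$.

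The conditional densities in the two models therefore differ by at most $Cr\delta$, and both are at least $1/2$. By the chain rule, the Kullback–Leibler divergence between the laws of the sample is at most $CNr^2\delta^2$.

Take $\delta=c\min\{1,1/(\rho\sqrt N)\}$ with a small $c$. By Pinsker's inequality the total variation distance is at most $1/2$. The sum of the risks at $\theta_0$ and $\theta_1$ is then at least half the distance between the models. This gives the term $\min\{1,1/(\rho\sqrt N)\}$ in both bounds.

**Step 4: the nonparametric term.** Keep the components of $\theta_0$. Let $\psi\ne0$ be a small Lipschitz function on $\mathbb R$ supported in $[0,1]$. For $\omega\in\{0,1\}^l$, add $l^{-\beta}\sum_{h=0}^{l-1}\omega_h\psi(lt-h)$ to $w^1$ and subtract it from $w^2$. For large $N$ all these models lie in $\Theta(\rho)$.

Two of them at Hamming distance $n$ are at distance at least $cl^{-\beta}(n/l)^{1/2}\ge cl^{-\beta-1}n$. For $n=1$, the divergence between the laws of the labels, and hence of the samples, is at most $CNl^{-2\beta-1}\le C$.

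By Assouad's lemma [18, Theorem 2.12], every estimator of $\omega$ has expected Hamming loss at least $cl$ for some $\omega$. Replacing $\tilde w$ by the nearest member of the family at most doubles its loss. So the risk is at least $cl^{-\beta}$. $\square$

## 3. IDENTIFIABILITY AND CONSISTENCY WITHOUT MIXING CONDITIONS

We now drop (A1)–(A5). Call two models $(w,P^m)$ and $(v,\tilde P^i)$ in the same scheme *locally equivalent* if $P^{(w(t))}=\tilde P^{(v(t))}$ for all $t$. By (3) and continuity, this is so whenever their samples have the same law for every $N$.

A model is *identifiable* if every locally equivalent model with at most $M$ components differs from it only in the numbering. The competing model may have any continuous concentrations and any stationary components.

In scheme (R), call a component *quasi-Gaussian* if $\Lambda_I=0$ for all $I$ with $|I|\ge3$. Its *covariance* is the family of all $\Lambda_I(f)$ with $|I|=2$.

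**Theorem 3.1.** *Let the observations take values in any measurable space.*

1. *In either scheme, suppose that some component is i.i.d. and that all concentrations are positive. Then there is a model with different concentrations, not obtained by renumbering, whose sample has the same law for every $N$.*
2. *In scheme (W), let the components be ergodic with pairwise distinct laws. Let $w$ be nonconstant if $M=2$, and let $w^1,\dots,w^M$ be linearly independent on every interval if $M\ge3$. If no component is i.i.d., the model is identifiable.*
3. *In scheme (R), let the marginals be linearly independent, and let no nonzero homogeneous polynomial vanish on $w([0,1])$. If no component is i.i.d. and no two quasi-Gaussian components have proportional covariances, the model is identifiable.*

Assertion 2 does not restrict the marginals. They may all coincide, in which case (1) says nothing even about the shape of $w$.

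**Theorem 3.2.** *Let the observations lie in $\mathbb R^d$ and let $w^m\in\Sigma(\beta,L)$, with $M,\beta,L$ known. In each scheme there is an estimator that is consistent, up to renumbering, for every such model satisfying all the hypotheses of assertion 2 or 3 of Theorem 3.1, respectively. In scheme (R) we also require the sequence $(\eta_i^1,\dots,\eta_i^M)_{i\ge1}$ to be ergodic. Consistency means convergence in probability, uniformly in $t$ for $w$ and in the weak topology for the laws $P^m$.*

Two more lemmas are needed. The first plays the role of the theorem of Marcinkiewicz [13] on distributions with finitely many nonzero cumulants. In scheme (W) we write $P(f_1\dots f_k)$ and $\Lambda(f_1\dots f_k)$ for $P_{[k]}(f)$ and $\Lambda_{[k]}(f)$. We call $f_1\dots f_k$ a *word*, and denote the constant function one by $\mathbf 1$.

**Lemma 3.1.** *In scheme (W), let $P$ be ergodic and $\tilde P$ stationary, with the same marginal. Suppose that $\Lambda=\tilde\Lambda$ on all words of length at least $k_0$. Then, for every bounded $f$,*

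$$\tilde\Lambda(ff)-\Lambda(ff)=V(f):=\lim_{n\to\infty}\operatorname{Var}_{\tilde P}\Big(\frac1n\sum_{i\le n}f(\eta_i)\Big)\ge0 .$$

*If $V\equiv0$, then $\tilde P=P$. In particular, an ergodic law whose cumulants vanish on all sufficiently long words is i.i.d.*

*Proof.* Let $(\mathrm E_k)$ be the statement that $P$ and $\tilde P$ agree on all words with at most $k$ letters other than $\mathbf 1$. By (2), it implies the same for $\Lambda$ and $\tilde\Lambda$. Statement $(\mathrm E_1)$ is true.

Assume $(\mathrm E_{k-1})$, $k\ge2$. For $n\in\mathbb Z_+^{k-1}$ consider the word

$$f(n)=f_1\mathbf 1^{n_1}f_2\dots\mathbf 1^{n_{k-1}}f_k ,$$

and expand $P(f(n))$ and $\tilde P(f(n))$ by (2). Partitions in which the positions of $f_1,\dots,f_k$ do not all lie in one block contribute equally to both.

In any other partition, the block containing these positions spells a word $f(r)$, and there are $\prod_i\binom{n_i}{r_i}$ such blocks. The sum over the partitions of the remaining positions is $P(\mathbf 1\dots\mathbf 1)=1$. Hence

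$$(\tilde P-P)(f(n))=\sum_r\prod_i\binom{n_i}{r_i}\,(\tilde\Lambda-\Lambda)(f(r)).\tag{7}$$

Only finitely many $r$ contribute, so (7) is a polynomial in $n$. It is bounded on $\mathbb Z_+^{k-1}$. Hence it is constant and equals $(\tilde\Lambda-\Lambda)(f_1\dots f_k)$.

For $k=2$ this says that the autocovariances of $f(\eta_i)$ under $\tilde P$ and $P$ differ by $(\tilde\Lambda-\Lambda)(ff)$ at every nonzero lag. As $P$ is ergodic, the first assertion follows.

Let $V\equiv0$. Then the averages of $f_k(\eta_i)$ converge in $L_2$ to $P(f_k)$ under both laws. Put $n_1=\dots=n_{k-2}=0$ and average (7) over $n_{k-1}$. The constant equals $(\tilde P-P)(f_1\dots f_{k-1})P(f_k)=0$. By stationarity $(\mathrm E_k)$ holds, and induction gives $\tilde P=P$. For the last assertion take $\tilde P$ to be i.i.d. $\square$

Consequently, in scheme (W), ergodic components none of which is i.i.d. always satisfy (A5) with some $K$ and some $\rho>0$.

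**Lemma 3.2.** *Let $u_1,\dots,u_s$ be positive functions on an infinite set such that all ratios $u_i/u_{i'}$, $i\ne i'$, are injective. Then the powers $u_1^k,\dots,u_s^k$ are linearly independent for all large $k$.*

*Proof.* Choose points $\tau_1,\dots,\tau_s$ successively so that, for each $n\le s$, the products $\prod_{h\le n}u_{\chi(h)}(\tau_h)$ are distinct for distinct maps $\chi:[n]\to[s]$. This is possible. Two maps that agree at $n$ are separated by the previous step, and two that differ at $n$ exclude at most one value of $\tau_n$.

Then $\det(u_i(\tau_h)^k)$ is a signed sum of $k$th powers of distinct positive numbers. It is nonzero for large $k$. $\square$

*Proof of Theorem 3.1.* **Assertion 1.** Let $\eta^M$ be i.i.d. Apply the transformation of Step 2 in the proof of Theorem 2.2, with any small $\delta>0$. Foreign terms do not change the law of an i.i.d. sequence with marginal $H_M$. By the representation in Step 3, the law of the sample is unchanged. The function $(1+\delta)w^1$ differs from every $w^m$ for all but finitely many $\delta$.

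**Assertion 2.** Let $(v,\tilde P^i)$ be a locally equivalent model with $M'\le M$ components. By (4), for every word $f$ of length $k$,

$$\sum_{m\le M}w^m(t)^k\Lambda^m(f)=\sum_{i\le M'}v^i(t)^k\tilde\Lambda^i(f).\tag{8}$$

Call $E\subset[0,1]$ *rich* if $w(E)$ is not covered by finitely many hyperplanes through the origin.

*Claim. If $E$ is rich, then $M'=M$, and the second model can be numbered so that $\tilde P^m=P^m$ for all $m$ and $v=w$ at some point of $E$.*

Choosing points one at a time, we find an infinite set $T\subset E$ on which all $w^m$ are positive and any $M$ of the vectors $w(t)$ are linearly independent. Pass to an infinite subset on which each $v^i$ is either zero or positive throughout. Pass to a further infinite subset on which the ratio of any two of the positive functions among the $w^m,v^i$ is either constant or injective.

Group the positive functions into classes of proportional ones. Different $w^m$ fall into different classes. By Lemma 3.2, for large $k$ equation (8) holds for each class separately.

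If the class of $w^m$ contained no $v^i$, then $\Lambda^m$ would vanish on all long words, and $\eta^m$ would be i.i.d. by Lemma 3.1. So $M'=M$ and, after renumbering, $v^m=c_mw^m$ on $T$. Since $\sum v^m=\sum w^m$ and the $w^m$ are linearly independent on $T$, all $c_m$ equal one. Now (8) reads

$$\sum_mw^m(t)^k(\tilde\Lambda^m-\Lambda^m)(f)=0,\qquad t\in T.$$

Large $k$ give $\tilde\Lambda^m=\Lambda^m$ on long words, and $k=1$ gives equal marginals. Thus Lemma 3.1 applies to every pair $P^m,\tilde P^m$. For $k=2$ we get $\sum_mw^m(t)^2V_m(f)=0$ with $V_m(f)\ge0$. Hence $V_m\equiv0$ and $\tilde P^m=P^m$. The claim is proved.

If $M=2$, a set $E$ is rich exactly when $w(E)$ is infinite. If $M\ge3$, every interval is rich, because the preimage of a hyperplane is closed and nowhere dense. In both cases $[0,1]$ is rich, so we may assume that $\tilde P^m=P^m$. This numbering is unique, since the laws are distinct. By the claim, the relatively open set $E=\{t:v(t)\ne w(t)\}$ is not rich. For $M\ge3$ it is therefore empty.

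For $M=2$ the set $w(E)$ is finite. Since $P^1\ne P^2$, the polynomial $z\mapsto P^{(z,1-z)}(f)$ is nonconstant for some word $f$. So $v(E)$ is finite too. The continuous function $v-w$ then has a finite range and is constant. If it were nonzero, we would have $E=[0,1]$ and $w$ would be constant. Hence $v=w$.

**Assertion 3.** The measures $\sum_mw^m(t)H_m$ span a space of dimension $M$. So a locally equivalent model with at most $M$ components has exactly $M$, and its marginals form a basis of this space. Thus $H_m=\sum_iA_{im}\tilde H_i$ and $v=Aw$, where $A$ is invertible with unit column sums.

By (4), the polynomials (5), formed with $\Lambda^m_I(f)$ and $b_{iI}=\tilde\Lambda^i_I(f)$ for any finite $I$ and any $f$, vanish on $w([0,1])$. Hence they vanish identically. Put $z_i=(Ap)_i$. If component $m$ is not quasi-Gaussian, (6) shows that row $m$ of $A^{-1}$ has only one nonzero entry. In other words, $p_m$ is a multiple of some $z_i$.

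Let $\mathcal G$ be the set of quasi-Gaussian components. For $|I|=2$ it follows that the form $\sum_{m\in\mathcal G}\Lambda^m_I(f)p_m^2$ is diagonal in the variables $z_i$. So is every linear combination $\sum_{m\in\mathcal G}e_mp_m^2$ of such forms. The span of its partial derivatives is $\operatorname{span}\{p_m:e_m\ne0\}$, and this space is therefore spanned by some of the $z_i$.

Fix $m\in\mathcal G$. Some combination has $e_m\ne0$, since $\eta^m$ is not i.i.d. For every other $n\in\mathcal G$, some combination has $e_m\ne0=e_n$, since the covariances are not proportional. Intersecting the corresponding spaces, we see that $p_m$ is again a multiple of some $z_i$.

So $A$ has one nonzero entry in each row and column. Its column sums are one, so it is a permutation matrix. Then (5) shows that the corresponding components have equal cumulants, and hence equal laws. $\square$

*Proof of Theorem 3.2.* Regard the observations as elements of $X=[-\infty,\infty]^d$. The set $\mathcal T$ of all models with concentrations in $\Sigma(\beta,L)$ and $M$ stationary laws on $X^{\mathbb N}$ is compact and metrizable in the stated topology.

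Enumerate the pairs $(s_n,G_n)$, where $s_n\in(0,1]$ is rational and $G_n=f_1\otimes\dots\otimes f_{k_n}$, with the $f_i$ taken from a countable dense subset of the unit ball of $C(X)$. For $\theta=(w,P^m)$ put

$$\mu_n(\theta)=\int_0^{s_n}P^{(w(t))}(G_n)\,dt,\qquad\hat\mu_n=\frac1N\sum_{0\le j\le s_nN-k_n}G_n(\xi_{j+1},\dots,\xi_{j+k_n}).$$

By (3), the $\mu_n$ are continuous on $\mathcal T$. Two models have the same $\mu_n$ for all $n$ exactly when they are locally equivalent.

Let $\hat\theta$ be the first point of a fixed dense sequence in $\mathcal T$ that minimizes $\sum_n2^{-n}|\hat\mu_n-\mu_n(\cdot)|$ to within $1/N$. By compactness and Theorem 3.1, it suffices to show that $\mathbf E|\hat\mu_n-\mu_n(\theta)|\to0$ for each $n$.

Every $P^{(p)}$ is ergodic. In scheme (R) it is a factor of the product of an ergodic system and a Bernoulli shift. In scheme (W) it is a factor of the skew product that shifts $\eta^m$ when label $m$ is drawn; we discard the components with $p_m=0$. By Kakutani's theorem [10], such a skew product over i.i.d. labels is ergodic if only trivial sets are invariant under all the maps used. Here this holds by Fubini's theorem, because the components are independent and ergodic.

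Let $e_h(p)$ be the mean absolute deviation, under $P^{(p)}$, of the average of $h$ successive values of $G_n$ from its expectation. It is continuous in $p$, bounded by 2, and tends to zero as $h\to\infty$.

Cut the sum in $\hat\mu_n$ into blocks of $h$ terms. Coupling the labels shows that, for fixed $h$, the law of $(\xi_{j+1},\dots,\xi_{j+h+k_n})$ is within $o(1)$ in total variation of its law under $P^{(w_j)}$, uniformly in $j$. Hence

$$\limsup_{N\to\infty}\mathbf E|\hat\mu_n-\mu_n(\theta)|\le\int_0^1e_h(w(t))\,dt,$$

and the right side tends to zero as $h\to\infty$. $\square$

## 4. THE BEHAVIOR OF THE ESTIMATORS IN TWO EXAMPLES

In both examples $M=2$, and $w^1$ is a nonconstant Lipschitz function with values in $(0,1)$.

**Example A (repeated records).** Let $H_1$ and $H_2$ be uniform on $[0,1]$ and $[1/4,3/4]$, as in the first example of [15]. Suppose that each term of a component repeats the previous one with a small probability $r$, and is otherwise a new draw.

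For a given component with marginal $H$, let $D_k(x_1,\dots,x_k)=\mathbf E\prod_i(\mathbb 1\{\eta_1<x_i\}-H(x_i))$. Both $D_2$ and $D_3$ are nonzero. Formula (2) gives

$$\Lambda_{\{1,2,3\}}(x,y,z)=\begin{cases}r^2D_3(x,y,z)&\text{in scheme (R)},\\ r^2D_3(x,y,z)-r(1-r)D_2(x,z)H(y)&\text{in scheme (W)}.\end{cases}$$

By Theorem 2.1 with $K=3$, the mean error of $\hat w$ is $O(N^{-1/3}+r^{-1}N^{-1/2})$ in scheme (W), and $O(N^{-1/3}+r^{-2}N^{-1/2})$ in scheme (R). For $r=0$ the concentration is not identifiable.

**Example B (quasi-Gaussian components).** The last hypothesis in assertion 3 of Theorem 3.1 cannot be dropped. Let $h$ be a distribution on $\{-1,1\}$ with $h(\pm1)\ge1/4$, and let $|\tau|\le1/64$. Define $G_n=G_n(x_1,\dots,x_n)$ by $G_0=1$, $G_1=h(x_1)$, and

$$G_n=h(x_n)G_{n-1}+\tau x_{n-1}x_nG_{n-2}.$$

By induction, $G_n\ge G_{n-1}/8>0$. Also, $G_n$ is a sum over the partitions of $[n]$ into singletons, with weights $h(x_i)$, and adjacent pairs, with weights $\tau x_ix_{i+1}$. Summing over $x_i$ removes the pairs that contain $i$. So the $G_n$ are the probabilities of a stationary 1-dependent quasi-Gaussian sequence, which is not i.i.d. if $\tau\ne0$.

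Take two such components with $\tau=1/100$ and distinct $h_1,h_2>1/4$. For small $\delta>0$ put

$$v^1=\frac{1+\delta}{1+\delta^2}(w^1+\delta w^2),\qquad v^2=\frac{1-\delta}{1+\delta^2}(w^2-\delta w^1),\qquad\tilde\tau_{1,2}=\frac{1+\delta^2}{(1\pm\delta)^2}\,\tau .$$

Then $v^1+v^2=1$ and $\tilde\tau_1(v^1)^2+\tilde\tau_2(v^2)^2=\tau\big((w^1)^2+(w^2)^2\big)$. Define $\tilde h_m$, close to $h_m$, by $\sum v^m\tilde h_m=\sum w^mh_m$. By (4), the two models are locally equivalent in scheme (R), although their concentrations differ.

## 5. CONCLUDING REMARKS

The loss of the shift and scale of the concentration function in [14, 15] comes from the absence of memory in the components. For two waiting ergodic components with different laws, and a nonconstant continuous concentration with values in $(0,1)$, the whole model is identifiable exactly when neither component is i.i.d. Under (A1)–(A5), with $\beta>1/4$ and small $\gamma$ and $\rho$, the cost of recovering the shift and scale is of order $\min\{1,1/(\rho\sqrt N)\}$ in both schemes.

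The variation of the concentrations is needed as well as the dependence. With constant concentrations, a mixture of three dependent components can be read as a two-component mixture in three ways.

Several questions remain open. For $\beta\le1/4$ our bounds for the distributions do not match, and neither do those for the concentrations when $\rho$ decreases at certain rates. For linearly dependent marginals we have consistency in scheme (W), but no rate. The estimators of Section 2 use $M$, $K$, $\beta$, and $\gamma$, and we have not studied the computational cost of minimizing $\hat Q$.
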